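# A short convergence proof for hybrid decomposition methods for SVM training

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a Support Vector Machine (SVM) leads to a convex quadratic problem with box constraints and one equality constraint. Lucidi, Palagi, Risi and Sciandrone introduced a hybrid decomposition model for this problem and proved that every limit point of its iterates is a solution. The model takes a most violating pair step and then, if neither updated variable is at a bound, allows an arbitrary further move with sufficient decrease. We give a short, self-contained proof of their theorem. It rests on one observation: a most violating pair step cannot unblock a pair of variables that defines a descent direction at the current point. No counting argument is needed, and the further move only has to be feasible and not increase the objective function. The same observation yields an explicit $O(1/k)$ bound on the error in the objective function.

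**Keywords.** Support Vector Machines, decomposition methods, most violating pair, global convergence, iteration complexity.

## 1 Introduction

Consider the dual training problem of an SVM classifier on $l$ examples,

$$
\min\ f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha
\qquad\text{s.t.}\qquad y^T\alpha=0,\quad 0\le\alpha\le Ce. \tag{1}
$$

Here $y\in\{-1,1\}^l$ contains the labels, $e=(1,\dots,1)^T$ and $C>0$. Throughout the paper $Q$ is symmetric and positive semidefinite. We write $\mathcal F$ for the feasible set, which is nonempty and compact, and $f^*$ for the optimal value.

A decomposition method improves a feasible point $\alpha$ by choosing a working set $W\subseteq\{1,\dots,l\}$ and solving

$$
\min\{f(\beta):\ \beta\in\mathcal F,\ \beta_h=\alpha_h\text{ for all }h\notin W\}. \tag{2}
$$

A classical choice of $W$ is the most violating pair (MVP) of Keerthi et al. [4]. The hybrid model HMVP of Lucidi, Palagi, Risi and Sciandrone [9] combines this choice with arbitrary further moves, which can exploit the columns of $Q$ held in a cache. Their main theorem [9, Proposition 7] states that all limit points of the iterates solve (1).

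The difficulty lies in the steps that are stopped by a bound. Such a step can be arbitrarily short even far from a solution, and earlier work deals with this in three ways.

Lin [5, 6] and Chen, Fan and Lin [1] use counting arguments on blocks of iterations near a limit point. The proof in [9] is of this kind. It uses the optimality conditions, five auxiliary propositions, and a two-case analysis of nested subsequences.

Keerthi and Gilbert [3], whose argument was completed by Takahashi and Nishi [11], prove finite termination for a positive tolerance. Their combinatorial analysis covers any pair whose violation exceeds the tolerance.

The simplest earlier proof known to us is that of López and Dorronsoro [8], which concerns two-variable methods without hybrid moves. We follow the account in [12, Section 3.3], where it is adapted to conjugate directions; it could be adapted to HMVP as well. One first bounds the number of consecutive steps stopped by a bound. One then shows that the violation tends to zero along the remaining steps and extracts a convergent subsequence of them. Finally, one shows that a violating pair at the limit would persist nearby.

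In this work we replace the combinatorial part of these proofs by a property of a single MVP step (Proposition 3), whose proof is one chain of inequalities. If convergence failed, this property would prevent any pair from being selected infinitely often, which is absurd. Our convergence proof does not count steps or bound the length of their runs. It needs neither the extraction of convergent subsequences nor the persistence of index sets near a limit, and it invokes no result from the literature.

Some ingredients are not new. Propositions 1 and 2 are standard estimates, proved here for completeness. From [3, 11] we take the idea that a violation bounded away from zero makes the iterates converge, so that one can study the pairs selected infinitely often. For linear objective functions, the principle that steepest descent does not reuse a direction appears in De Loera, Hemmecke and Lee [2], who build on work of Edmonds and Karp and of Bland. Proposition 3 is a one-step form of that principle which remains useful when the gradient varies.

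Section 2 describes the MVP step and Section 3 the hybrid model. Section 4 contains the convergence proof. Section 5 derives a complexity bound, which that proof does not use, and Section 6 concludes.

## 2 The Most Violating Pair (MVP) step

For $\alpha\in\mathcal F$ let $g_h(\alpha)=-y_h\nabla f(\alpha)_h$ and

$$
\begin{aligned}
R(\alpha)&=\{h:\ y_h=1,\ \alpha_h<C\}\cup\{h:\ y_h=-1,\ \alpha_h>0\},\\
S(\alpha)&=\{h:\ y_h=1,\ \alpha_h>0\}\cup\{h:\ y_h=-1,\ \alpha_h<C\}.
\end{aligned}
$$

Thus $h\in R(\alpha)$ when the bounds allow $y_h\alpha_h$ to be raised, and $h\in S(\alpha)$ when they allow it to be lowered. An ordered pair of indices $(r,s)$ is *available* at $\alpha$ if $r\in R(\alpha)$ and $s\in S(\alpha)$. Otherwise it is *blocked*.

A *most violating pair* is an available pair $(i,j)$ such that

$$
g_r(\alpha)\le g_i(\alpha)\ \text{ for all } r\in R(\alpha),
\qquad
g_s(\alpha)\ge g_j(\alpha)\ \text{ for all } s\in S(\alpha). \tag{3}
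$$

Its *violation* is $\delta=g_i(\alpha)-g_j(\alpha)$.

**Proposition 1.** *If $\alpha\in\mathcal F$ is not a solution of (1), then a most violating pair exists and*

$$
0<f(\alpha)-f^*\le \tfrac12\,lC\,\delta .
$$

**Proof.** Let $\alpha^*$ be a solution and put $z_h=y_h(\alpha^*_h-\alpha_h)$. Then $z\ne0$, $\sum_h z_h=0$ and $|z_h|\le C$. Hence the positive components of $z$ sum to some $Z\in(0,lC/2]$, and the negative ones sum to $-Z$. The former have indices in $R(\alpha)$ and the latter in $S(\alpha)$, so both sets are nonempty. Convexity and (3) give

$$
0<f(\alpha)-f^*\le\nabla f(\alpha)^T(\alpha-\alpha^*)=\sum_h g_h(\alpha)z_h\le Z\delta. \qquad\square
$$

Let $\alpha$ be as in Proposition 1 and let $(i,j)$ be a most violating pair. Define $d$ by $d_i=y_i$, $d_j=-y_j$ and $d_h=0$ otherwise. For $W=\{i,j\}$, the feasible points of (2) have the form $\alpha+td$, where $t$ ranges over an interval containing $0$. The right endpoint $T$ of this interval is positive, and $(i,j)$ is blocked at $\alpha+Td$. With $q=d^TQd\ge0$ we have

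$$
f(\alpha+td)=f(\alpha)-\delta t+\tfrac12qt^2 . \tag{4}
$$

The solution of (2) is therefore

$$
\hat\alpha=\alpha+td,\qquad t=\min\{T,\ \delta/q\}>0, \tag{5}
$$

where $\delta/0=+\infty$. We call the move from $\alpha$ to $\hat\alpha$ an *MVP step*. It raises $y_i\alpha_i$, lowers $y_j\alpha_j$, and changes nothing else.

There are finitely many directions $d$ of this form. We fix $L>0$ such that $d^TQd\le L$ for all of them.

## 3 The hybrid algorithm model (HMVP) and its realizations

The model of [9] reads as follows in our notation.

> **Algorithm HMVP**
>
> **Data.** $\alpha^0\in\mathcal F$, $\sigma\ge0$, $p\ge1$.
>
> **For** $k=0,1,\dots$, as long as $\alpha^k$ is not a solution of (1):
>
> 1. Choose any most violating pair $(i(k),j(k))$ at $\alpha^k$, and let $\delta_k$ be its violation.
> 2. Compute the MVP step $\hat\alpha^k=\alpha^k+t_kd^k$ by (5).
> 3. If
> $$0<\hat\alpha^k_{i(k)}<C\quad\text{and}\quad 0<\hat\alpha^k_{j(k)}<C, \tag{6}$$
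> choose any $\alpha^{k+1}\in\mathcal F$ with
> $$f(\alpha^{k+1})\le f(\hat\alpha^k)-\sigma\|\alpha^{k+1}-\hat\alpha^k\|^p. \tag{7}$$
> Otherwise set $\alpha^{k+1}=\hat\alpha^k$.

In [9] the parameter $\sigma$ must be positive, so allowing $\sigma=0$ enlarges the model. Stopping at a solution loses no generality: since $f$ never increases, any later iterates would also be solutions.

Two realizations, Algorithms H1 and H2, are given in [9]. When (6) holds, both obtain $\alpha^{k+1}$ by solving (2) at the point $\hat\alpha^k$, with a second working set chosen using the cache. This set has two elements in H1 and may be larger in H2.

## 4 Convergence analysis

We begin with two direct consequences of (5).

**Proposition 2.** *At every iteration of Algorithm HMVP:*

*(a) $f(\alpha^k)-f(\alpha^{k+1})\ge\frac12\delta_kt_k$;*

*(b) if $Lt_k<\delta_k$, then $\alpha^{k+1}=\hat\alpha^k$ and the pair $(i(k),j(k))$ is blocked at $\alpha^{k+1}$.*

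**Proof.** By (5) we have $qt_k\le\delta_k$, so (4) gives $f(\hat\alpha^k)\le f(\alpha^k)-\frac12\delta_kt_k$. Step 3 does not increase $f$, which proves (a).

If $Lt_k<\delta_k$, then $qt_k<\delta_k$, so $t_k=T$ in (5) and the selected pair is blocked at $\hat\alpha^k$. In particular (6) fails, which proves (b). $\square$

The next proposition is the central observation.

**Proposition 3.** *Let $\hat\alpha$ be obtained from $\alpha$ by an MVP step, and let $g_r(\alpha)>g_s(\alpha)$. If $(r,s)$ is blocked at $\alpha$, then it is blocked at $\hat\alpha$.*

**Proof.** Let $(i,j)$ be the pair used in the step, and suppose that $(r,s)$ is available at $\hat\alpha$. The step lowers only $y_j\alpha_j$ and raises only $y_i\alpha_i$, so

$$
r\in R(\alpha)\cup\{j\},\qquad s\in S(\alpha)\cup\{i\}.
$$

By (3) and $g_j(\alpha)<g_i(\alpha)$, it follows that

$$
g_j(\alpha)\le g_s(\alpha)<g_r(\alpha)\le g_i(\alpha).
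$$

Hence $r\ne j$ and $s\ne i$, so $(r,s)$ is available at $\alpha$. $\square$

We can now prove the theorem of [9].

**Proposition 4 (Global convergence).** *Let $Q$ be symmetric positive semidefinite, and let $\{\alpha^k\}$ be an infinite sequence generated by Algorithm HMVP with $\sigma\ge0$. Then $f(\alpha^k)\to f^*$, and every limit point of $\{\alpha^k\}$ solves (1).*

**Proof.** The values $f(\alpha^k)$ decrease. Suppose that their limit exceeds $f^*$. By Proposition 1 there is $\varepsilon>0$ with $\delta_k\ge\varepsilon$ for all $k$, and Proposition 2(a) gives $\sum_kt_k<\infty$. Hence Proposition 2(b) applies for all large $k$. For these $k$ we have $\alpha^{k+1}=\hat\alpha^k$ and $\|\alpha^{k+1}-\alpha^k\|_2=\sqrt2\,t_k$, so the whole sequence $\{\alpha^k\}$ converges.

Some pair $(r,s)$ is selected at Step 1 infinitely often. The sequence $g_r(\alpha^k)-g_s(\alpha^k)$ converges and is at least $\varepsilon$ infinitely often, so it is positive for all large $k$.

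Choose $K$ such that, for all $k\ge K$, Proposition 2(b) applies and $g_r(\alpha^k)>g_s(\alpha^k)$. Take an iteration $k\ge K$ that selects $(r,s)$. By Proposition 2(b) the pair is blocked at $\alpha^{k+1}$, and by Proposition 3 it stays blocked at every later iterate. It is therefore never selected again, a contradiction.

Thus $f(\alpha^k)\to f^*$. Since $f$ is continuous and $\mathcal F$ is closed, every limit point is a solution. $\square$

The convergence of the two realizations follows at once. For H2, Corollary 2 of [9] assumes that $Q$ is positive definite, which is not needed here.

**Corollary 1.** *Let $Q$ be symmetric positive semidefinite. Every limit point of an infinite sequence generated by Algorithm H1 or H2 solves (1).*

**Proof.** The point $\hat\alpha^k$ is feasible for the second subproblem, so (7) holds with $\sigma=0$. Apply Proposition 4. $\square$

## 5 A complexity bound

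Ramesh et al. [10, Section 3.1] observe that one MVP iteration may make arbitrarily little progress, and that a combinatorial bound on the number of such iterations might be exponential. Proposition 3 avoids this obstacle for Problem (1). Any $2l+1$ consecutive iterations make definite progress together, even if each is stopped by a bound.

**Proposition 5.** *Let $Q$ be symmetric positive semidefinite and $N=2l+1$. If Algorithm HMVP generates $\alpha^k,\dots,\alpha^{k+N}$, then*

$$
f(\alpha^k)-f(\alpha^{k+N})\ge\frac{\mu^2}{2L},\qquad\text{where }\ \mu=\min_{k\le n<k+N}\delta_n .
$$

**Proof.** Let $\tau=t_k+\dots+t_{k+N-1}$. By Proposition 2(a) the decrease is at least $\mu\tau/2$, so it suffices to show that $L\tau\ge\mu$.

Suppose that $L\tau<\mu$. Then Proposition 2(b) applies to all $N$ iterations. The Cauchy–Schwarz inequality for $Q$ gives $|(d^u)^TQd^n|\le L$ for any two iterations $u$ and $n$. Hence, for $k\le m\le n<k+N$,

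$$
g_{i(n)}(\alpha^m)-g_{j(n)}(\alpha^m)=-\nabla f(\alpha^m)^Td^n
=\delta_n+\sum_{u=m}^{n-1}t_u\,(d^u)^TQd^n\ \ge\ \mu-L\tau>0 .
$$

The pair $(i(n),j(n))$ is available at $\alpha^n$. By Proposition 3 it is therefore available at each of $\alpha^k,\dots,\alpha^n$.

On the other hand, each of the $N$ iterations removes its first selected index from $R$ or its second selected index from $S$. There are only $2l$ possible removals, so two iterations $m<n$ perform the same one. Then $(i(n),j(n))$ is blocked at $\alpha^{m+1}$, a contradiction. $\square$

**Corollary 2.** *Let $Q$ be symmetric positive semidefinite and $D=\max\{f(\alpha^0)-f^*,\ Ll^2C^2\}$. Every iterate of Algorithm HMVP satisfies*

$$
f(\alpha^k)-f^*\le\frac{(2l+1)D}{k+1}.
$$

**Proof.** Put $E_\nu=f(\alpha^{\nu N})-f^*$ whenever this iterate exists. By Proposition 1 and monotonicity, $\delta_n\ge2E_{\nu+1}/(lC)$ for $\nu N\le n<(\nu+1)N$. Proposition 5 then gives

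$$
E_\nu\ge E_{\nu+1}+\frac{2E_{\nu+1}^2}{D}.
$$

We claim that $E_\nu\le D/(\nu+1)$. This holds for $\nu=0$. If $E_{\nu+1}>D/(\nu+2)$, then

$$
E_\nu>\frac{(\nu+4)D}{(\nu+2)^2}\ge\frac D{\nu+1},
$$

so the claim follows by induction. Finally, for $\nu=\lfloor k/N\rfloor$ we have $f(\alpha^k)-f^*\le E_\nu$ and $\nu+1\ge(k+1)/N$. $\square$

The bound covers the pure MVP algorithm, which is the case $\alpha^{k+1}=\hat\alpha^k$ for all $k$. We do not claim that its dependence on $l$ is optimal. With a different selection rule, based on rate certifying pairs, List and Simon [7] obtain a quadratic dependence.

## 6 Conclusions

For the convex problem (1), the convergence of the hybrid model follows from two standard estimates and the fact that an MVP step cannot unblock a descent pair. The role of test (6) is to ensure that a step stopped by a bound is followed directly by another MVP step. The sufficient decrease term in (7) can be dropped, and the same one-step property gives an explicit $O(1/k)$ error bound.
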